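# Predefined-Time Learning Control for Unknown Underactuated Systems: A Necessary and Sufficient Condition on the Unstructured Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much unstructured model error is compatible with exact predefined-time control. The plant has a constant input matrix, and its state is measured without noise. The drift has three parts: a controllable linear term with controllability index $\nu\ge3$, a strict-feedback nonlinearity, and an unstructured, possibly time-varying residual bounded by $\omega(|x|)|x|$. Under mild monotonicity assumptions on $\omega$, the decisive conditions are

$$\int_0^1\omega(r)^{1/(\nu-2)}\,\frac{dr}{r}<\infty,\qquad \liminf_{r\to\infty}\omega(r)=0 .$$

If both hold, one learning controller brings every such plant from every initial state exactly to the origin at an assigned deadline, with bounded input. It needs only $\nu$ and, up to unknown constants, growth bounds for the two nonlinear terms. No excitation is assumed. If either condition fails, then even for a known linear nominal model, no deterministic causal controller meets any deadline for all initial states and residuals. Time-invariant residuals suffice to defeat event-triggered controllers with an input limit.

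For linear nominal models we also find the best convergence rate under a small constant relative error, up to constant factors, and characterize when a robust local finite-time inverse-optimal design exists. Finally, strict-feedback form is proved necessary for single-input linear plants whose state matrix varies arbitrarily in a compact convex set.

## 1. Introduction

Finite-, fixed- and prescribed-time control replace asymptotic convergence by arrival at the origin within a bounded time (Bhat and Bernstein, 2000; Polyakov, 2012; Song et al., 2017). When the dynamics are unknown, learning must take place before the deadline, and part of the drift generally remains unlearned.

Vu (2026a,b) approached this problem by identifying the drift from integral data, prescribing a Lyapunov decay, and learning the associated inverse-optimal policy. That design assumes a compact operating set, finite excitation, and a feasibility condition which forces full actuation when the input matrix is constant (Remark 1). With approximation errors, it guarantees only a residual set. This leaves open how accurate a model must be for exact arrival, and whether that accuracy can be acquired in time. Bingöl (2026) likewise lists the feasibility of deadlines for a given plant as an open problem.

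Existing exact results give sufficient conditions. Global designs for uncertain plants typically require a triangular structure in known coordinates (Krishnamurthy et al., 2020; Zhou and Shi, 2021). Controllability-function and homogeneous designs admit perturbations that are compatible with a chosen dilation (Korobov and Revina, 2016; Zhou et al., 2024). Finite-time stabilization by optimal feedback has been obtained for known linear models (Weng et al., 2026).

Known limitations concern other resources. Aldana-López et al. (2023) treat measurement noise for a class of algorithms, and Abdel Aal et al. (2026) treat bounds on closed-loop gain and speed. In robust linear control, Petersen (1987) related arbitrary decay rates to controllability, and Wei (1990) characterized patterns of uncertain entries that permit quadratic stabilization. The controllability index also governs the cost of fast control (Seidman, 1988) and the statistical difficulty of identification (Tsiamis and Pappas, 2021). To our knowledge, no earlier result characterizes the size of model error under which a deadline can be met.

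The basic obstruction appears in three dimensions. For

$$\dot x_1=x_2-(T-t)x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u,$$

the quantity $x_1+(T-t)x_2$ is constant under every input. A relative perturbation of size $T$ can thus stall a triple integrator for a time $T$. For index $\nu$, a relative error $\delta$ can stall the state for a time of order $\delta^{1/(\nu-2)}$, and it can do so again at every scale. Exact arrival requires these delays to be summable.

The paper makes three contributions.

1. Theorem 1 constructs a global, exact learning controller under the two conditions above. It covers strict-feedback plants in unknown linear coordinates, with an unknown constant input matrix and an additional unstructured residual. Growth bounds must be known up to constants, and measurements must be noise-free.

2. Theorem 2 shows that both conditions are necessary for every linear nominal model of index $\nu\ge3$. It applies to all deterministic causal controllers if the residual may vary in time, and to input-limited event-triggered controllers if it may not. Corollary 2 gives the sharp rate $\delta^{-1/(\nu-2)}$ for a small constant relative error $\delta$.

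3. Theorem 3 shows that, for a known linear nominal model, a robust local finite-time inverse-optimal design exists exactly when the integral converges. Theorem 4 shows that strict-feedback form is necessary for single-input linear plants with compact convex time-varying uncertainty in the state matrix.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $G^+$ the pseudoinverse. For a pair $(A,B)$, let $\mathcal R_0=\{0\}$ and $\mathcal R_i=\operatorname{range}[B,AB,\dots,A^{i-1}B]$, with orthogonal projectors $\Pi_i$. The *index* is the least $i$ with $\mathcal R_i=\mathbb R^n$. Throughout, $\nu\ge3$ is an integer and $\mu:=\nu-2$.

## 2. Problem Formulation and Data-Driven Identification

### 2.1. Problem Formulation

Consider

$$\dot x=f(t,x)+Bu,\qquad f(t,x)=Ax+\phi(x)+d(t,x),\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Assumption 1 (Error envelope).** The function $\omega:(0,\infty)\to(0,\infty)$ is continuous, and nondecreasing on $(0,1]$. The function $\psi(r):=r\omega(r)$, with $\psi(0):=0$, is nondecreasing.

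This assumption is in force throughout. Let $\mathcal D_\omega$ be the set of residuals $d$ that are measurable in $t$, locally Lipschitz in $x$ uniformly in $t$, and satisfy $|d(t,x)|\le\psi(|x|)$. The Dini condition and the sublinearity condition are

$$\text{(D)}\quad\int_0^1\omega(r)^{1/\mu}\,\frac{dr}{r}<\infty,\qquad\qquad\text{(S)}\quad\liminf_{r\to\infty}\omega(r)=0 .$$

By monotonicity, for any $a\in(0,1]$ and $\lambda>1$, (D) is equivalent to $\sum_k\omega(a\lambda^{-k})^{1/\mu}<\infty$.

**Definition 1 (Plant class).** Fix a nondecreasing $\Phi:[0,\infty)\to(0,\infty)$. Plant (1) belongs to $\mathcal P$ if $(A,B)$ is controllable with index at most $\nu$, $\phi$ is locally Lipschitz, and for some $L>0$,

$$d/L\in\mathcal D_\omega,\qquad |\phi(x)|\le L|x|^2\Phi(|x|),$$

$$\phi(x+\xi)-\phi(x)\in\mathcal R_i\quad\text{for all }x,\ \text{all }i,\ \text{and all }\xi\in\mathcal R_i.\tag{2}$$

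Condition (2) is the strict-feedback property in coordinate-free form. For a chain of integrators, it says that $\phi_j$ depends only on $x_1,\dots,x_j$. The controller does not know $A$, $B$, $\phi$, $d$, $L$, or the subspaces $\mathcal R_i$.

**Definition 2 (Learning controller).** A learning controller with deadline $T$ assigns to each continuous path $x:[0,T]\to\mathbb R^n$ decision times $0=t_0<t_1<\cdots$, with $t_k\to T$, and bounded measurable plans $u_k:[t_k,T]\to\mathbb R^m$. Every path that agrees with $x$ on $[0,t_k]$ receives the same $t_0,\dots,t_k$ and $u_0,\dots,u_k$. The input on $[t_k,t_{k+1})$ is $u_k$. The controller is *input-limited* if its plans have a common bound.

This covers sampled-data and event-triggered schemes with unlimited memory and computation.

**Remark 1.** Vu (2026a) requires $B^\top\nabla V(x)\ne0$ for $x\neq0$, where $V$ is $C^1$ and positive definite. Suppose that $\operatorname{rank}B<n$, and take a small $y\notin\mathcal R_1$. Then $V$ has a local minimizer on $y+\mathcal R_1$ near the origin, and $B^\top\nabla V$ vanishes there. The requirement therefore implies index one.

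### 2.2. Integral Identification on a Short Window

For $\rho>0$ and $\tau\in(0,1]$, the *learning step* $(\rho,\tau)$ is the following procedure, with time counted from its start.

1. On $[0,\tau]$, apply $u(t)=\rho\tau^{-\nu}p(t/\tau)$, where $p_j(s)=s^{j(n+1)}$ for $j=1,\dots,m$.

2. With $\zeta(t)=\int_0^t\operatorname{col}(x,u)$ and $S=\int_0^\tau\zeta\zeta^\top dt$, compute
$$[\hat A\ \ \hat B]=\Big(\int_0^\tau(x(t)-x(0))\,\zeta(t)^\top dt\Big)S^{-1}.$$

3. On $[\tau,2\tau]$, apply the minimum-energy input that steers the model $(\hat A,\hat B)$ from $x(\tau)$ to zero.

The regression is of the integral type used by Parikh et al. (2019). The proof below uses the scaling of fast controls (Seidman, 1988) and a continuous-time form of the excitation argument of Willems et al. (2005).

**Lemma 1 (Contraction of a learning step).** *Let $(A,B)$ have index at most $\nu$. There are $\epsilon_0>0$ and $C_0\ge1$, depending only on $A,B,\nu$, with the following property. Suppose that $|x(0)|\le\rho$, that*

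$$|f(t,x)-Ax|\le\delta|x|\quad\text{for }|x|\le2C_0\rho\tau^{1-\nu},$$

*and that $\epsilon:=\delta\tau^{-\mu}\le\epsilon_0$. Then the learning step is well defined, and on $[0,2\tau]$,*

$$|x|\le C_0\rho\tau^{1-\nu},\qquad |u|\le C_0\rho\tau^{-\nu},\qquad |x(2\tau)|\le C_0\epsilon\rho.\tag{3}$$

*Proof.* We may assume that the bound on $f-Ax$ is global. Indeed, compose $f-Ax$ with the radial projection onto the stated ball. By (3), the resulting trajectory stays in that ball. Below, $C$ depends only on $A,B,\nu$, and $w(t):=f(t,x(t))-Ax(t)$.

*Scaling.* Put

$$H=\sum_{i=1}^\nu(\nu-i)(\Pi_i-\Pi_{i-1}),\qquad A_\tau=\tau\,\tau^{H}A\tau^{-H}.\tag{4}$$

Then $\|\tau^H\|\le1$, $\|\tau^{-H}\|\le\tau^{1-\nu}$, and $\tau^HB=\tau^{\nu-1}B$.

Decompose $\mathbb R^n$ into the spaces $\mathcal R_i\cap\mathcal R_{i-1}^\perp$. The blocks $A_{ij}$ vanish for $i>j+1$, and each $A_{j+1,j}$ is onto. The blocks of $A_\tau$ are $\tau^{1+j-i}A_{ij}$. Thus $A_\tau$ extends continuously to $\tau=0$, where only the blocks $A_{j+1,j}$ remain. It follows that $\{(A_\tau,B):0\le\tau\le1\}$ is a compact family of controllable pairs.

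Set $t=\tau s$ and $\operatorname{col}(x,u)=J\operatorname{col}(z,v)$, where $J=\rho\operatorname{diag}(\tau^{-H},\tau^{-\nu}I)$. Then

$$z'=A_\tau z+Bv+e,\qquad |e|\le\epsilon|z|,\qquad |z(0)|\le1.\tag{5}$$

*Excitation.* Let $\tilde\zeta(s)=\int_0^s\operatorname{col}(z,p)$ and $\tilde S=\int_0^1\tilde\zeta\tilde\zeta^\top ds$. First take $e=0$. A null vector $(a,b)$ of $\tilde S$ gives $a^\top z+b^\top p\equiv0$. Apply $\chi(d/ds)$, where $\chi$ is the characteristic polynomial of $A_\tau$. This yields $\pi(d/ds)p=0$, with

$$\pi(\lambda)=a^\top\operatorname{adj}(\lambda I-A_\tau)B+\chi(\lambda)b^\top .$$

The derivatives $p_j^{(i)}$, $0\le i\le n$, are nonzero monomials of distinct degrees, so $\pi=0$. The coefficient of $\lambda^n$ gives $b=0$, and controllability then gives $a=0$.

By compactness, $\tilde S$ is uniformly positive definite over $\tau\in[0,1]$ and $|z(0)|\le1$. By Gronwall's inequality, the term $e$ changes $z$ by at most $C\epsilon$. Hence $\|\tilde S^{-1}\|\le C$ when $\epsilon_0$ is small.

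*Identification.* We have $x(t)-x(0)=[A\ B]\zeta(t)+\int_0^tw$, with $|w|\le C\epsilon\rho/\tau$. Since $\zeta=\tau J\tilde\zeta$ and $S=\tau^3J\tilde SJ^\top$,

$$E:=[\hat A-A\ \ \ \hat B-B]\,J=\frac1\tau\Big(\int_0^1\Big(\int_0^{\tau s}w\Big)\tilde\zeta(s)^\top ds\Big)\tilde S^{-1},\qquad \|E\|\le \frac{C\epsilon\rho}{\tau}.\tag{6}$$

*Steering.* In scaled variables, the identified pair is $[A_\tau\ B]+\tau\rho^{-1}\tau^HE$. It lies within $C\epsilon$ of the compact controllable family, so its controllability Gramian on a unit interval is uniformly positive definite. Scaling multiplies input energy by a constant and therefore preserves the minimizer. Thus the scaled input $v$ and the planned trajectory $\hat z$ are bounded by $C$ on $[1,2]$. By (5), so is $z$. This proves the first two bounds in (3).

For the last bound, return to the original coordinates. The planned trajectory $\hat x$ satisfies $\hat x(\tau)=x(\tau)$, $\hat x(2\tau)=0$, and

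$$\frac{d}{dt}(x-\hat x)=A(x-\hat x)-E\operatorname{col}(\hat z,v)+w .$$

The forcing is at most $C\epsilon\rho/\tau$ and acts for a time $\tau$. Hence $|x(2\tau)|\le C\epsilon\rho$. ∎

**Remark 2.** The Gramian $S$ degenerates as $\tau\to0$. Formula (6) explains why this is harmless: the poorly identified directions are used correspondingly little by the steering trajectory. The proof also works with $\nu=2$, in which case $\epsilon=\delta$ for every $\tau$. A small constant relative error is therefore harmless for index one or two.

## 3. Predefined-Time Learning Control

### 3.1. Global Transfer to a Small Ball

Define $G_0=B$ and $G_i=(I-\Pi_i)A\Pi_i$ for $1\le i<\nu$. The range of $G_i$ is $\mathcal R_{i+1}\cap\mathcal R_i^\perp$, so

$$\Pi_{i+1}=\Pi_i+G_iG_i^+.\tag{7}$$

For $\sigma\ge1$, let $\mathcal P_\sigma\subset\mathcal P$ consist of the plants for which $L,\|A\|,\|B\|\le\sigma$ and every nonzero singular value of every $G_i$ is at least $1/\sigma$. These classes increase to $\mathcal P$. On each of them, $f$ is uniformly bounded on bounded sets.

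A *routine* applies constant inputs on a fixed finite list of consecutive intervals. Each input is computed from the states sampled earlier.

**Lemma 2 (Global transfer).** *Assume (S). For all $\sigma\ge1$, $R,\tau>0$ and $\eta\in(0,1]$, there are a routine of duration at most $\tau$ and a constant $M$ with the following property. For every plant in $\mathcal P_\sigma$, every starting time, and every initial state with $|x|\le R$, the state and input remain bounded by $M$. At the end of the routine $|x|\le\eta$, and this inequality persists for one further unit of time under $u=0$.*

The proof is a data-driven version of the saturation technique of Jurdjevic and Kupka (1985).

*Proof.* Call a plant-dependent matrix $G$, bounded on $\mathcal P_\sigma$, *executable* if the following holds for all $R,\eta,\tau>0$. One routine of duration at most $\tau$, given a command $\xi$ with $|\xi|\le R$, moves every plant in $\mathcal P_\sigma$ from any $|x|\le R$ to a state $x^+$ with

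$$|x^+-x-G\xi|\le\eta,$$

and with uniformly bounded state and input. Sums of executable matrices are executable, by concatenation.

*Step 1: $G_0$ is executable.* Apply $u=\xi/h$ for a time $h$. For small $h$, the state stays in a fixed ball and the drift contributes $O(h)$.

*Step 2: if $G_i$ is executable, so is $G_iG_i^+$.* Execute each coordinate vector and then its negative, with tolerance $\eta'$. The observed displacements give a matrix $\hat G$ with $\|\hat G-G_i\|=O(\eta')$. The net displacement is also $O(\eta')$.

Now execute the command $\hat G^\top g(\hat G\hat G^\top)\xi$, where $g(s)=1/\max\{s,\sigma^{-2}\}$ acts on eigenvalues. The map $\hat G\mapsto\hat G^\top g(\hat G\hat G^\top)$ is uniformly continuous on bounded sets and equals $G_i^+$ at $G_i$. A small $\eta'$ therefore gives any required tolerance.

*Step 3: if $\Pi_i$ is executable and $1\le i<\nu$, so is $G_i$.* Write $\Pi=\Pi_i$ and $Q=I-\Pi$. Let $x^0$ be the initial state, assume $\eta\le1$, and put $R_1=(2+\sigma)R+3$. Perform the following round $N$ times:

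- execute $\Pi$ with command $x^0+\xi/h-x$, where $x$ is the current state;
- coast with $u=0$ for a time $h/N$.

Finish by executing $\Pi$ with command $x^0-x$.

The parameters are chosen in three stages. By (S), there is $h\le\min\{1,\tau/2\}$ with

$$\beta:=\sigma h\big[R_1+R_1^2\Phi(R_1)+\psi((R+R_1)/h)\big]\le\eta/2 .$$

Next take $N$ so large that a coast starting in the ball of radius $(R+R_1)/h$ moves the state by at most $1$. Finally, use the routine for $\Pi$ with radius $2(R+R_1)/h$, tolerance $\eta'=\eta/(2N+4)$, and duration at most $\tau/(2N+2)$.

Put $e=x-\Pi\xi/h$. By (2), $Q\phi(x)=Q\phi(e)$. During a coast with $|e|\le R_1$, we therefore have

$$|Q\dot x-G_i\xi/h|=|QAe+Q\phi(e)+Qd(t,x)|\le\beta/h.\tag{8}$$

Suppose that $|e|\le R_1$ held during all earlier coasts. At the start of the next coast, $|\Pi e|\le R+1$, and (8) gives

$$|Qe|\le R+\sigma R+\beta+N\eta'\le R+\sigma R+1.$$

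The coast adds at most $1$, so $|e|\le R_1$ again. By induction, (8) holds during every coast, and all states and commands lie within the chosen radius. Summing,

$$|Q(x^+-x^0)-G_i\xi|\le\beta+(N+1)\eta',\qquad |\Pi(x^+-x^0)|\le\eta' .$$

The total error is at most $\eta$.

*Conclusion.* By (7) and induction, $\Pi_\nu=I$ is executable. On the unit ball, $|f|\le\Lambda|x|$ with $\Lambda=\sigma(1+\Phi(1)+\omega(1))$. Execute $I$ with command $-x$ and tolerance $\eta e^{-\Lambda}$. ∎

### 3.2. Deadline Allocation and Closed-Loop Convergence

**Theorem 1 (Exact predefined-time learning).** *Assume (D) and (S), and let $T>0$. There is a learning controller, depending only on $n,m,\nu,\omega,\Phi,T$, such that for every plant in $\mathcal P$ and every $x_0\in\mathbb R^n$ the solution exists on $[0,T)$ and*

$$x(t)\to0,\qquad u(t)\to0\qquad\text{as }t\to T.$$

*With $u=0$ afterwards, $x(t)=0$ for $t\ge T$. For fixed $A,B,L$, the quantity $\sup_t(|x(t)|+|u(t)|)$ is bounded on bounded sets of initial states and tends to zero with $x_0$, uniformly in $\phi$ and $d$.*

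*Proof.* Time scaling preserves $\mathcal P$, so take $T=1$. If $x_0=0$, apply $u=0$. Otherwise we use shrinking intervals, as in Lebeau and Robbiano (1995).

*Schedule.* For $k\ge1$, define

$$\rho_k=4^{-k},\qquad b_k=\omega(2^{-k})^{1/\mu}+k^{-2},\qquad \Sigma_k=\sum_{j\ge k}b_j,\qquad a_k=b_k/\sqrt{\Sigma_k}.$$

By (D), $\Sigma_1<\infty$. Since $a_k\le2(\sqrt{\Sigma_k}-\sqrt{\Sigma_{k+1}})$, the sequence $a_k$ is summable. Also $b_k/a_k\to0$.

Let $k_1$ be the largest $k$ with $|x_0|\le\rho_k$, or $1$ if there is none. Set

$$\underline\tau_k=\frac{a_k}{2\sum_{j\ge1}a_j}\ \le\ \tau_k=\frac{a_k}{2\sum_{j\ge k_1}a_j},\qquad T_{k_1}=0,\quad T_{k+1}=T_k+2\tau_k\quad(k\ge k_1).$$

Then $T_k\uparrow1$.

*Controller.* Stages $k=k_1,k_1+1,\dots$ run consecutively. Stage $k$ starts no later than $T_k$. It ends at $T_{k+1}$, or earlier if $|x|$ reaches its alarm level.

- If the stage starts at $T_k$ with $|x|\le\rho_k$, run the learning step $(\rho_k,\tau_k)$. Saturate the input at norm $1$, and use zero if the steering input is undefined. The alarm level is $k+1$.
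- Otherwise run the routine of Lemma 2 with $\sigma=k$, $R=\lceil|x|\rceil+1$, $\tau=\underline\tau_k$ and $\eta=\rho_{k+1}$, followed by $u=0$. Saturate the input at the corresponding $M$. The alarm level is $k+R+M$.

Each stage has positive length and finitely many decisions. The alarm levels tend to infinity, so any continuous path on $[0,1]$ causes only finitely many alarms. Definition 2 is therefore satisfied.

The alarms also prevent escape within a stage. By induction, the state and input up to the end of stage $k$ have a bound that depends only on $k$ and on a bound for $|x_0|$.

*Convergence.* On $|x|\le2^{-k}$ we have $|f-Ax|\le\delta_k|x|$, where

$$\delta_k=L\big(\omega(2^{-k})+2^{-k}\Phi(1)\big)=O(b_k^\mu).$$

Recall that $b_k/\underline\tau_k\to0$ and $b_k\ge k^{-2}$. Hence there is $k_0=k_0(A,B,L)$ such that, for $k\ge k_0$, the plant lies in $\mathcal P_k$ and

$$2C_0\rho_k\underline\tau_k^{-\nu}\le2^{-k},\qquad \delta_k\underline\tau_k^{-\mu}\le\min\{\epsilon_0,1/(4C_0)\}.$$

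By Lemmas 1 and 2, every stage $k\ge k_0$, of either type, runs without saturation or alarm and ends with $|x(T_{k+1})|\le\rho_{k+1}$. Every stage $k>k_0$ is therefore a learning step, during which $|x|+|u|\le2^{-k}$. This proves convergence and uniform boundedness.

If $|x_0|\le\rho_k$ with $k\ge k_0$, then $k_1\ge k$ and all stages are learning steps. In that case $|x|+|u|\le2^{-k}$ throughout. ∎

**Remark 3.** Small initial states never invoke Lemma 2. The local conclusion therefore needs only (D), the index bound, and the estimate $|f-Ax|\le L(\psi(|x|)+|x|^2)$ near the origin. It needs no triangular structure.

## 4. Limits of Predefined-Time Closed-Loop Convergence

In Sections 4.1–4.3, $\phi=0$ and $(A,B)$ is a known pair of index exactly $\nu$. We write the plant as

$$\dot x=Ax+Bu+w.\tag{9}$$

### 4.1. A Prediction That No Input Can Change

Fix a unit vector $q\perp\mathcal R_{\nu-1}$, and define

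$$c(s)=\sum_{i=0}^{\mu}\frac{s^i}{i!}(A^\top)^iq,\qquad \langle x\rangle=\max_{|s|\le1}|c(s)^\top x| .$$

The number $c(s)^\top x$ is a Taylor prediction of $q^\top x$ a time $s$ ahead. Direct calculation gives

$$c(s)^\top B=0,\qquad A^\top c(s)-c'(s)=\frac{s^\mu}{\mu!}(A^\top)^{\mu+1}q.\tag{10}$$

Choose $\bar\tau\in(0,1]$ such that $\frac12\le|c(s)|\le2$ for $|s|\le\bar\tau$. For such $s$, put

$$\Delta(s)=-\frac{s^\mu}{\mu!}\,\frac{c(s)}{|c(s)|^2}\,q^\top A^{\mu+1}.$$

Then $\|\Delta(s)\|\le C_1|s|^\mu$, where $C_1=2\|A\|^{\mu+1}$.

Given $\bar\tau\ge\tau_0\ge\tau_1\ge\cdots>0$, form consecutive intervals $I_k=[\theta_k,\theta_k+\tau_k]$. At time $\theta_k$, let $s_k$ be the smallest maximizer in

$$m_k=\max_{0\le s\le\tau_k}|c(s)^\top x(\theta_k)| .$$

The *holding rule* applies $w=\Delta(\theta_k+s_k-t)x$ on $I_k$.

**Lemma 3 (Holding estimate).** *There is $K\ge2$, depending only on $\mu$, such that under the holding rule every locally integrable input gives*

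$$|w|\le C_1\tau_k^\mu|x|,\qquad |x|\ge\tfrac12K^{-k}(\tau_k/\tau_0)^\mu m_0\qquad\text{on }I_k .$$

*Moreover, $m_0\ge|q^\top x(\theta_0)|$ and $m_0\ge K^{-1}\tau_0^\mu\langle x(\theta_0)\rangle$.*

*Proof.* By equivalence of norms and scaling, a polynomial $P(s)=\sum_{i\le\mu}p_is^i$ satisfies $\sum_i|p_i|h^i\le K\max_{[0,h]}|P|$. Consequently,

$$\max_{|s|\le\tau}|P(s)|\le K(\tau/h)^\mu\max_{[0,h]}|P|\qquad(0<h\le\tau).\tag{11}$$

By (10) and the choice of $\Delta$, the quantity $c(\theta_k+s_k-t)^\top x(t)$ is constant on $I_k$. Thus $|x|\ge m_k/2$ there. At the right endpoint, (11) gives

$$m_k=|c(s_k-\tau_k)^\top x(\theta_{k+1})|\le K(\tau_k/\tau_{k+1})^\mu m_{k+1}.$$

Multiplying these inequalities proves the bound on $x$. The bound on $w$ follows from the bound on $\Delta$. The two bounds on $m_0$ follow from $c(0)=q$ and from (11) with $\tau=1$. ∎

**Lemma 4 (Nonsummable holding times).** *Suppose that (D) fails. Let $\langle x(\theta_0)\rangle>0$ and $\kappa>0$. There are nonincreasing lengths $\tau_k\in(0,\bar\tau]$ with $\sum_k\tau_k=\infty$, and radii $r_k\in(0,\frac14]$, such that*

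$$C_1\tau_k^\mu\le\kappa\,\omega(r_k),$$

*and the holding rule gives $|x|\ge2r_k$ on $I_k$ for every input.*

*Proof.* Put $a=\min\{\frac14,\langle x(\theta_0)\rangle/(4K)\}$. Let $\tau_k$ be the largest $\tau\in(0,\bar\tau]$ with

$$C_1\tau^\mu\le\kappa\,\omega(aK^{-k}\tau^\mu).\tag{12}$$

Such a $\tau$ exists, since otherwise $\omega(r)=O(r)$ near zero and (D) would hold. The sequence is nonincreasing because $\omega$ is nondecreasing on $(0,1]$. With $r_k=aK^{-k}\tau_k^\mu$, the two estimates follow from (12) and Lemma 3.

Suppose that $\sum_k\tau_k<\infty$. For large $k$, the number $\tau_k+2^{-k}$ is at most $\bar\tau$ and violates (12). Hence

$$\kappa\,\omega\big(a(2^\mu K)^{-k}\big)\le C_1(\tau_k+2^{-k})^\mu .$$

Taking $\mu$-th roots and summing gives (D), a contradiction. ∎

The next lemma converts a time-varying opponent into a single time-invariant plant.

**Lemma 5 (Time-invariant realization).** *Fix $x_0$, $T$, $\bar u$ and $0<r\le\bar R$. Suppose that a causal rule assigns to each input with $|u|\le\bar u$ a measurable signal $w^*$ such that the solution $x^*$ of (9) from $x_0$ satisfies*

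$$r\le|x^*|\le\bar R,\qquad |w^*|\le\tfrac12\psi(|x^*|)\qquad\text{on }[0,T].$$

*Then, for every learning controller with plans bounded by $\bar u$ and every $\eta>0$, some time-invariant, Lipschitz, compactly supported $d\in\mathcal D_\omega$ gives $|x(T)|\ge r-\eta$.*

*Proof.* See Appendix A. ∎

### 4.2. Necessity of the Two Conditions

For a fixed $x_0$, an *informed controller* is any map from residuals $d$ to locally integrable inputs on $[0,T)$ such that residuals agreeing on $[0,s)\times\mathbb R^n$ receive the same input on $[0,s)$. It may thus use the entire current drift. Every well-posed deterministic causal feedback is of this kind. A controller *meets the deadline* if the solution exists on $[0,T)$ and tends to zero at $T$.

**Theorem 2 (Impossibility).** *Let $(A,B)$ have index $\nu\ge3$, let $\phi=0$, and suppose that (D) or (S) fails. For every $T>0$ there is an initial state $x_0$ from which:*

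*(i) every informed controller misses the deadline for some $d\in\mathcal D_\omega$;*

*(ii) every input-limited learning controller, whatever its limit, misses the deadline for some time-invariant, Lipschitz, compactly supported $d\in\mathcal D_\omega$.*

*If (D) fails, $x_0$ can be any state with $q^\top x_0\ne0$, however small.*

*Proof.* For an input limit $\bar u$, let $\bar R\ge1$ bound on $[0,T]$ all solutions of (9) from $x_0$ with $|u|\le\bar u$ and $|w|\le C_1|x|$. This bound applies to every holding rule.

*Case 1: (S) fails.* Then $\omega\ge\delta>0$ on $[1,\infty)$. Take a constant length $\tau\le\bar\tau$ with $2C_1\tau^\mu\le\delta$, and put $x_0=4K^{T/\tau}q$. By Lemma 3, the holding rule gives $|x|\ge2$ and $|w|\le\frac12\psi(|x|)$ on $[0,T]$. Lemma 5 proves (ii).

For (i), use $d(t,x)=\chi(|x|)\Delta(\theta_k+s_k-t)x$ on $I_k$, where $\chi$ is a Lipschitz cutoff equal to $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Causality allows the numbers $s_k$ to be determined successively. This residual lies in $\mathcal D_\omega$, and by uniqueness its trajectory is that of the holding rule.

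*Case 2: (D) fails.* For (ii), put $\kappa=\min_{[1,\bar R]}\omega/(2\omega(1))$. Then $\omega(s)\ge2\kappa\omega(r)$ whenever $r\le1$ and $r\le s\le\bar R$. The rule of Lemma 4 therefore satisfies $|w|\le\frac12\psi(|x|)$. Only finitely many intervals $I_k$ meet $[0,T]$, so $|x|$ has a positive lower bound independent of the input. Lemma 5 applies.

For (i), no bound on the state is available, so the holding rule may have to be restarted. Suppose that an informed controller meets the deadline for every $d\in\mathcal D_\omega$. We alternate two phases. By causality, changing the residual at a switching time leaves the earlier trajectory unchanged.

In a *passive phase*, use $d=\gamma(|x|)q$, where $\gamma(r)=\int_0^{\min\{r,1\}}\omega$. This residual is Lipschitz and lies in $\mathcal D_\omega$. The phase starts at a nonzero state. If it were continued up to $T$, the state would tend to zero, so $0<|x|<\frac14$ on some open time interval. If $\langle x\rangle$ vanished throughout that interval, then $q^\top x=q^\top Ax=0$ there, and

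$$0=\tfrac{d}{dt}\,q^\top x=\gamma(|x|)>0,$$

which is impossible. End the phase at a time when $|x|<\frac14$ and $\langle x\rangle>0$.

In an *active phase*, apply Lemma 4 from the current state with $\kappa=1$. On $I_k$, use

$$d(t,x)=\chi_k(|x|)\,\Delta(\theta_k+s_k-t)\,x,$$

where $\chi_k$ equals $1$ on $[2r_k,\frac12]$, vanishes outside $[r_k,1]$, and is linear in between. This residual respects the envelope and has Lipschitz constant at most $3C_1$. Until $|x|$ reaches $\frac12$, the trajectory follows the holding rule, which keeps it bounded away from zero up to time $T$. Since the controller meets the deadline, $|x|$ reaches $\frac12$ before $T$. Start a new passive phase at that time.

The switching times increase to some $s_\infty\le T$. Use the constructed residual before $s_\infty$ and zero afterwards. It lies in $\mathcal D_\omega$. Along its trajectory, $|x|$ passes from below $\frac14$ to $\frac12$ infinitely often, so $x$ has no limit at $s_\infty$. This is a contradiction. ∎

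Theorems 1 and 2 together give the following alternative.

**Corollary 1 (Every deadline or none).** *Let $(A,B)$ have index $\nu\ge3$ and let $\phi=0$. The following are equivalent.*

*(i) For some $T$, informed controllers meet the deadline from all initial states for all $d\in\mathcal D_\omega$.*

*(ii) Conditions (D) and (S) hold.*

*(iii) For every $T$, a learning controller that does not depend on $(A,B)$ meets the deadline from all initial states for all $d\in\mathcal D_\omega$.*

**Corollary 2 (Accuracy attainable by a deadline).** *Let $(A,B)$ have index $\nu\ge3$, let $\phi=0$, and let $\omega\equiv\delta$. Let $\mathcal E(T,\delta)$ be the infimum, over input-limited learning controllers, of the supremum of $|x(T)|$ over $|x_0|\le1$ and time-invariant $d\in\mathcal D_\omega$. There are $\delta_0,c_1,c_2>0$, depending only on $(A,B)$, such that for $0<\delta\le\delta_0$ and all $T>0$,*

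$$\tfrac12\exp\big(-c_1T\delta^{-1/(\nu-2)}\big)\le\mathcal E(T,\delta)\le8\exp\big(-c_2T\delta^{-1/(\nu-2)}\big).$$

*Proof.* For the lower bound, take $x_0=q$ and the constant length $\tau=(\delta/(2C_1))^{1/\mu}$. Lemmas 3 and 5 give $\mathcal E\ge\frac12K^{-T/\tau}$.

For the upper bound, take $\epsilon=\min\{\epsilon_0,1/(4C_0)\}$ and $\tau=(\delta/\epsilon)^{1/\mu}$. Run the learning steps $(4^{-j},\tau)$ for $0\le j<\lfloor T/(2\tau)\rfloor$, saturated at $C_0\tau^{-\nu}$, and then set $u=0$. By Lemma 1, each step divides the bound on the state by $4$. For small $\delta$, the final coast multiplies it by at most $2$. Hence $|x(T)|\le8\cdot2^{-T/\tau}$. ∎

**Remark 4 (The obstruction is lack of information).** Suppose that $\omega(0^+)=0$ and that a time-invariant $d\in\mathcal D_\omega$ is known in advance. For a continuous path $y$, steer $\dot x=Ax+Bu+d(y(t))$ from $x_0$ to zero in time $T$ with minimum energy. The map $y\mapsto x$ is continuous and compact, and $\sup(|x|+|u|)\le C(|x_0|+\psi(\sup|y|))$. For small $x_0$, it preserves the ball of radius $2C|x_0|$. Schauder's theorem then gives an input of size $O(|x_0|)$ that meets the deadline (cf. Lukes, 1972). This holds even when (D) fails.

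### 4.3. Existence of an Inverse-Optimal Design

Inverse-optimal design starts from a prescribed Lyapunov function. Let $V$ be continuous and positive definite near the origin, and $C^1$ away from it. Call $V$ a *finite-time certificate* if there is a continuous $\alpha:(0,\infty)\to(0,\infty)$ with $\int_0^1dv/\alpha(v)<\infty$ such that

$$\inf_u\nabla V(x)^\top(Ax+d(x)+Bu)\le-\alpha(V(x))$$

on a fixed punctured neighborhood of the origin, for every time-invariant $d\in\mathcal D_\omega$. The two-power decay of Vu (2026a) is one such $\alpha$.

**Theorem 3 (Local inverse-optimal design).** *Let $(A,B)$ have index $\nu\ge3$ and let $\phi=0$. A finite-time certificate exists if and only if (D) holds.*

*Under (D), one can choose $V$, a continuous feedback $u^*$, and a weight $\varrho(x)>0$ for $x\neq0$, all independent of $d$, with the following property. For each time-invariant $d\in\mathcal D_\omega$, the feedback is locally finite-time stabilizing, and there is $\ell_d\ge\alpha(V)$ such that $u^*$ minimizes*

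$$\int\big(\ell_d(x)+\varrho(x)|u|^2\big)\,dt$$

*with value $V(x_0)$. The minimum is over inputs that steer the true plant to the origin within a fixed sublevel set of $V$, and the cost is counted until arrival.*

The construction adapts the implicit Lyapunov functions of Korobov (1979) and Polyakov et al. (2015), with a time scale fitted to $\omega$.

*Proof. Necessity.* Every vector of norm less than $\psi(|x|)$ is the value at $x$ of some time-invariant $d\in\mathcal D_\omega$. Hence, at each small $x\neq0$, some $u$ satisfies

$$\nabla V^\top(Ax+Bu)+\psi(|x|)\,|\nabla V|<-\tfrac12\alpha(V).$$

This follows from the certificate where $B^\top\nabla V=0$, and from a large $u$ elsewhere. A partition of unity, as in Artstein (1983), gives a smooth feedback on a punctured neighborhood with the same property. Under this feedback, small solutions with $|w|\le\psi(|x|)$ stay in the unit ball and reach zero in finite time.

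If (D) fails, the rule of Lemma 4 with $\kappa=1$ satisfies $|w|\le\psi(|x|)$ while the state is in the unit ball. It also keeps the state away from zero on bounded time intervals. This is a contradiction.

*Sufficiency.* Use $H$ and $A_\tau$ from (4). Let $P\succ0$ solve $A_0^\top P+PA_0-PBB^\top P=-2I$. Choose $\theta>0$ with $\theta\nu\le\frac12$ and $2\theta\|PH\|\le\lambda_{\min}(P)$. For a constant $\Lambda$ fixed below, define

$$b(s)=\omega(e^{-s/2})^{1/\mu},\qquad \tau(s)=\Lambda\int_0^\infty e^{-\theta|s-s'|}\,b(s')\,ds' .$$

On $[0,\infty)$, $b$ is nonincreasing and, by (D), integrable. Hence $\tau$ is $C^1$ and integrable, with $|\tau'|\le\theta\tau$, and so $\tau(s)\to0$. For $s\ge1$,

$$\tau(s)\ge\tau(0)e^{-\theta s},\qquad \tau(s)\ge\tfrac12\Lambda b(s).\tag{13}$$

Put $z=\tau(s)^Hx$ and $F(s,x)=e^{2s}z^\top Pz$. The choice of $\theta$ gives $F\le\partial_sF\le3F$. Fix a large $s_0$. When $0<F(s_0,x)<1$, the equation $F(s,x)=1$ has a unique solution $s(x)>s_0$. This solution is $C^1$ and tends to infinity as $x\to0$. Define

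$$V(x)=e^{-s(x)},\qquad u_c(x)=-\tfrac12\tau^{-\nu}B^\top Pz,$$

both extended by zero at the origin.

We have $|z|=O(e^{-s})$. By (13), $|u_c|=O(e^{-s/2})$, so $u_c$ is continuous. Likewise $|x|\le\tau^{1-\nu}|z|\le e^{-s/2}$ when $s_0$ is large. Therefore $\omega(|x|)\tau^{-\mu}\le(2/\Lambda)^\mu$. With $s$ held fixed and $u=u_c$,

$$\tau\dot z=A_\tau z-\tfrac12BB^\top Pz+e,\qquad |e|\le(2/\Lambda)^\mu|z| .$$

Take first $\Lambda$ and then $s_0$ large. The Riccati equation gives $2\tau z^\top P\dot z\le-|z|^2$. Implicit differentiation then yields

$$\ell_d:=-\nabla V^\top(Ax+d+Bu_c)\ \ge\ \alpha(V):=\frac{V}{3\|P\|\,\tau(-\log V)} .$$

Since $\int_0^1dv/\alpha(v)=3\|P\|\int_0^\infty\tau<\infty$, $V$ is a certificate.

Finally, $B^\top\tau^H=\tau^{\nu-1}B^\top$, so $B^\top\nabla V$ is a positive multiple of $B^\top Pz$. Thus $u_c=-B^\top\nabla V/(4\varrho)$ for some $\varrho(x)>0$. Put $u^*=2u_c$. The usual completion of squares (cf. Freeman and Kokotović, 1996) reads

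$$\ell_d+\varrho|u|^2+\nabla V^\top(Ax+d+Bu)=\varrho\,|u-u^*|^2 .$$

Under $u^*$ this gives $\dot V\le-\alpha(V)$, and integration proves optimality. ∎

### 4.4. Necessity of Strict-Feedback Form

A residual of linear order can be tolerated if it has suitable structure. The last result identifies that structure for a single input. Here an informed controller depends causally on $A(\cdot)$.

**Theorem 4 (Structural characterization).** *Consider $\dot x=A(t)x+bu$ with scalar $u$, where $A(\cdot)$ is an arbitrary measurable function with values in a nonempty compact convex set $\mathcal A$. The following are equivalent.*

*(i) For some $T$, informed controllers meet the deadline from all initial states for all $A(\cdot)$.*

*(ii) In some basis, $b=e_n$ and every $A\in\mathcal A$ satisfies $A_{ij}=0$ for $j>i+1$ and $A_{i,i+1}\ne0$.*

*(iii) For every $T$, one linear time-varying feedback meets the deadline from all initial states for all $A(\cdot)$, with $u\to0$.*

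The implication (ii)⇒(iii) is standard backstepping and scaling (cf. Krishnamurthy et al., 2020; Zhou and Shi, 2021). The contribution is (i)⇒(ii).

*Proof.* Clearly (iii) implies (i).

Assume (i). Each constant pair $(A,b)$ is then controllable, so $\dim\mathcal R_i(A)=i$ for $i\le n$. If these subspaces do not depend on $A$, a basis adapted to them gives (ii).

Otherwise, let $k$ be the least integer such that $\mathcal R_{k+1}(A)$ depends on $A$. Take $v\in\mathcal R_k\setminus\mathcal R_{k-1}$. Since $\mathcal R_{k+1}(A)=\mathcal R_k+\mathbb RAv$, there are $A',A''\in\mathcal A$ with $A'v$ and $A''v$ independent modulo $\mathcal R_k$. The set

$$U=\{c\in\mathcal R_k^\perp:\ c^\top A'v<0<c^\top A''v\}$$

is therefore nonempty and open in $\mathcal R_k^\perp$.

For $c\in U$, let $A[c]$ be the unique convex combination of $A'$ and $A''$ with $c^\top A[c]v=0$. Since $A[c]\mathcal R_{k-1}\subset\mathcal R_k$, we have $A[c]^\top c\in\mathcal R_k^\perp$. Thus $\dot c=-A[c]^\top c$ is a smooth differential equation on $U$. Choose solutions $c_1,\dots,c_{n-k}$ on a common interval $[0,\tau]$ whose initial values form a basis of $\mathcal R_k^\perp$.

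With $A(t)=A[c_j(t)]$, the quantity $c_j(t)^\top x(t)$ is constant for every input. Selecting $j$ to maximize $|c_j(0)^\top x(0)|$ gives

$$\operatorname{dist}(x(t),\mathcal R_k)\ge\gamma\operatorname{dist}(x(0),\mathcal R_k)\quad\text{on }[0,\tau],$$

with a fixed $\gamma>0$. Repeating this on consecutive intervals contradicts (i) for $x_0\notin\mathcal R_k$.

Now assume (ii). Each $A_{i,i+1}$ has a fixed sign and is bounded away from zero. Let $N(t)$ be the superdiagonal part of $A(t)$. We claim that there are a row $F$ and a positive definite quadratic form $W$ with $\dot W\le-|z|^2$ along $\dot z=N(t)z+bFz$.

To see this, suppose that the virtual input $z_{i+1}=F_i\bar z$ achieves $\dot W_i\le-|\bar z|^2$ for $\bar z=(z_1,\dots,z_i)$. With $e=z_{i+1}-F_i\bar z$,

$$\tfrac{d}{dt}(W_i+e^2)\le-|\bar z|^2+C|e|(|\bar z|+|e|)+2A_{i+1,i+2}\,e\,z_{i+2}.$$

Take $z_{i+2}$ to be a large multiple of $e$ with the stabilizing sign, and rescale the quadratic form. Induction from $i=0$, with $z_{n+1}$ as the input and $A_{n,n+1}=1$, proves the claim.

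For the original plant, put $z_i=\tau^{i-1}x_i$ and $u=\tau^{-n}Fz$. Then $\tau\dot z=(N(t)+bF+O(\tau))z$. For some $\tau_0,\lambda>0$ and all $\tau\le\tau_0$, this gives $|x(t)|\le C\tau^{1-n}e^{-\lambda t/\tau}|x(0)|$. Use $\tau=4^{-j}\tau_0$ on consecutive intervals of length $2^{-j}T$, $j\ge1$. The state then decays faster than any geometric sequence in $j$, and so does the input. ∎

## 5. Examples

*A controller with no plant-specific tuning.* Take $\nu=\max\{n,3\}$, $\Phi(r)=e^r$ and $\omega(r)=(\nu+|\log r|)^{-\nu}$. Assumption 1, (D) and (S) hold. Theorem 1 then covers every controllable pair, every polynomial strict-feedback nonlinearity without constant or linear terms, and every residual with

$$|d|\le L\min\{|x|^{1+a},|x|^{1-a}\}$$

for some unknown $L>0$ and $a\in(0,1]$. The fully actuated simulation plant of Vu (2026a) is also covered, because (2) is automatic when $B=I$. It is regulated globally and exactly, without a dictionary.

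*A plant that is not feedback linearizable.* The same controller covers

$$\dot x_1=\theta_1x_2+\theta_2x_1^3+\theta_3(1-\cos x_3),\qquad \dot x_2=\theta_4x_3+\theta_5x_1x_2,\qquad \dot x_3=\theta_6u,$$

whenever $\theta_1\theta_4\theta_6\ne0$. The signs and sizes of the parameters are unknown, and the state may be measured in unknown linear coordinates. The cosine term is the unstructured residual.

*The threshold.* Suppose that $\omega(r)=(\log(1/r))^{-a}$ near zero, with $a>0$, and that (S) holds. For a linear nominal model of index $\nu\ge3$, every deadline can be met if $a>\nu-2$, and none can be met if $a\le\nu-2$. In both cases the residual is $o(|x|)$ and leaves the linearization unchanged.

## 6. Conclusion

For controllability index at least three, a Dini condition at the origin and a sublinearity condition at infinity characterize the unstructured error envelopes that permit exact predefined-time control. When they hold, one learning controller meets any assigned deadline on the whole plant class. When they fail, a known linear nominal model does not help. A residual set is then unavoidable, and for a small constant relative error its size is given by Corollary 2.

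The results concern feasibility. The learning controller uses noise-free measurements, its decision times accumulate at the deadline, and its global transfer can require very large inputs. No cost optimality is claimed for it, and the inverse-optimal result is local. The time-invariant residuals in Theorem 2(ii) are not required to share a Lipschitz constant, so time-invariant classes with a prescribed Lipschitz bound remain open. So do state-dependent input matrices and a multi-input version of Theorem 4.

## Appendix A. Proof of Lemma 5

We construct a trajectory close to $x^*$ that never revisits a point. The disturbance along it can then be written as a function of the state.

Put $Q=I-\Pi_1$. Since $\nu\ge3$, we have $n\ge3$ and $\operatorname{rank}Q\ge2$. By uniform continuity, choose $0<\epsilon'\le\frac12\min\{r,\eta\}$ such that

$$\tfrac34\psi(|y|)\le\psi(|x|)\quad\text{whenever }r\le|y|\le\bar R\text{ and }|x-y|\le\epsilon' .$$

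Let $\epsilon=e^{-\|A\|T}\epsilon'$.

For a pair $(u,w)$, let $x$ solve (9) from $x_0$, and let $(x^*,w^*)$ be produced by the given rule from the same input $u$. Call the pair *good on $[0,s]$* if, on that interval,

- $w$ is Lipschitz and $|w|<\frac34\psi(|x^*|)$;
- $x$ is injective;
- $Q\dot x=Q(Ax+w)$ never vanishes.

A suitable small $w(0)$ gives a good pair on $[0,0]$.

*Inductive step.* Suppose that the pair is good on $[0,t_k]$, where $t_k$ is the controller's $k$-th decision time, and that $\int_0^{t_k}|w-w^*|\le(1-2^{-k})\epsilon$. The plan $u_k$ extends $u$ to $[0,T]$. It thereby determines $x^*$ and $w^*$ on $[0,T]$ without changing their past.

Mollify $w^*$ on $[t_k,T]$, and join the result to $w(t_k)$ by convex interpolation over a short interval. This extends $w$ to a Lipschitz function with

$$|w|<\tfrac34\psi(|x^*|),\qquad \int_{t_k}^T|w-w^*|<2^{-k-1}\epsilon.\tag{A.1}$$

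Let $\chi(t)=\max\{t-t_k,0\}^2$. For $v\in\mathbb R^n$, replacing $w$ by $w+\dot\chi v-\chi Av$ replaces $x$ by $x+\chi v$. For small $v$, (A.1) is preserved.

Injectivity can fail only if

$$v=-\frac{x(t)-x(s)}{\chi(t)-\chi(s)}\qquad\text{for some }s<t\text{ with }t>t_k .$$

These vectors form a locally Lipschitz image of a planar set, which has measure zero in $\mathbb R^n$. The projected velocity can vanish only if $Qv=-Q\dot x(t)/\dot\chi(t)$ for some $t>t_k$. This is a locally Lipschitz curve in a space of dimension at least two, so it also excludes only a null set of $v$.

Choose a small $v$ outside both sets. The new pair is good on $[0,T]$. Let $t_{k+1}$ be the next decision time that the controller assigns to this path, and restrict the pair to $[0,t_{k+1}]$.

*The decision times tend to $T$.* The constructed paths have a common Lipschitz constant, so their union extends to a continuous path on $[0,T]$. By causality, the decision times of this path are exactly the $t_k$. Definition 2 gives $t_k\to T$.

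*The plant.* Fix $N$. On $[0,t_N]$ we have $|x-x^*|\le\epsilon'$. Hence $|x|\ge r-\epsilon'>0$ and $|w|<\psi(|x|)$.

The curve $Qx$ is $C^1$ with nonvanishing derivative, and $x$ is injective. Therefore $|x(t)-x(s)|\ge c|t-s|$ on $[0,t_N]$ for some $c>0$. The first property gives this for nearby $s,t$, and the second gives it for the remaining pairs by compactness.

Thus $d(x(t)):=w(t)$ defines a Lipschitz function on the curve. Extend it componentwise to a Lipschitz function on $\mathbb R^n$. Multiply it by a cutoff that equals one on the curve and is supported in a neighborhood where $|d(x)|<\psi(|x|)$ and $|x|\le\bar R+r$. The result is a time-invariant, Lipschitz, compactly supported member of $\mathcal D_\omega$.

By uniqueness and causality, the closed loop with this residual reproduces the constructed path on $[0,t_N]$. Since $|u|\le\bar u$ and $|d|\le\psi(\bar R+r)$, its speed on $[0,T]$ is bounded by a constant $C$ independent of $N$. Hence

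$$|x(T)|\ge r-\epsilon'-C(T-t_N)\ge r-\eta$$

for large $N$. ∎
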